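# Confidence sets centered at $C_p$-estimators when candidate models may tie

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in $R^n$ is observed in Gaussian white noise. The variance is known, or has an independent chi-squared estimator whose degrees of freedom are at least of order $n$. A $C_p$-estimator retains the coordinates in a set chosen by Mallows' criterion from a collection of candidates that includes the full set. Beran (1996) centered confidence balls at such estimators when the candidates are unions of a fixed number $m$ of intervals and the limiting risk has a unique minimizer. This paper replaces the normal quantile in his radius by a truncated normal quantile. For every collection of candidates, the new ball has asymptotic coverage probability at least $\alpha$, uniformly over all signals. The coverage probability converges uniformly to exactly $\alpha$ if the variance is known or has at least $2n$ degrees of freedom, and the polytope spanned by the candidates has $\exp\{o(n^{1/2})\}$ edge directions. The class of all unions of at most $m$ intervals meets the latter condition for every $m$. For fixed $m$ and bounded average signal-to-noise ratio, the squared radius differs from the actual squared error by $O_p(\sigma^2n^{1/2})$, an order that cannot be improved.

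*Key words and phrases:* Variable-selection, uniform coverage probability, loss estimation, selective inference.

## 1. Introduction

Let $X$ have a $N(\xi,\sigma^2I)$ distribution on $R^n$. For a subset $A$ of $[n]=\{1,\dots,n\}$, let $X_A$ agree with $X$ on $A$ and vanish elsewhere. A $C_p$-estimator of $\xi$ is $X_{\hat A}$, where $\hat A$ minimizes Mallows' (1973) estimate of quadratic loss over a collection $\mathcal A$ of subsets. We seek a ball about $X_{\hat A}$ that covers $\xi$ with prescribed probability $\alpha\in(0,1)$.

Beran (1996, Theorems 3.1 and 3.2) solved this problem under three restrictions. The candidates are unions of a fixed number of intervals, the distribution of signal energy over the coordinates converges, and the limiting risk has a unique minimizer. The error in the estimated loss is then asymptotically normal, and a normal quantile gives the radius. Uniqueness is essential. Among tied candidates, $C_p$ favors one whose loss it underestimates, and the coverage probability can be arbitrarily small (Subsection 2.2). Tibshirani and Rosset (2019) studied the corresponding bias in estimated risk.

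Beran and Dümbgen (1998) extended the normal approximation to convex classes of shrinkage estimators, where separated ties do not arise. Genovese and Wasserman (2005) treated wavelet estimators over Besov balls. The confidence regions of Bellec and Zhang (2021) require a weakly differentiable estimator, which a $C_p$-estimator is not. Baraud (2004), Cai and Low (2006), and Robins and van der Vaart (2006) obtained coverage of at least $\alpha$ by using specially constructed centers or by splitting the sample. Rohde and Dümbgen (2009) allowed ties, but their confidence sets are for the best candidate rather than for $\xi$.

This paper keeps the $C_p$ center and changes only the quantile. The variance is known, or is estimated independently with degrees of freedom at least of order $n$. The new ball is asymptotically valid, uniformly in $\xi\in R^n$, for every collection that contains $[n]$. With known variance or at least $2n$ degrees of freedom, and under a bound on the edge directions of the collection, its coverage probability tends uniformly to exactly $\alpha$. The bound holds for any $\exp\{o(n^{1/2})\}$ candidates. It also holds for the class of all unions of at most $m$ intervals, whatever $m$ is, and so for all-subsets $C_p$. We know of no earlier ball about a $C_p$-estimator with uniformly exact asymptotic coverage in the presence of ties.

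The truncated normal quantile comes from the polyhedral method of Lee *et al.* (2016). Andrews *et al.* (2024) applied that method to the mean of a selected winner. Markovic *et al.* (2017) applied it after selection from a fixed number of asymptotically Gaussian criteria, using randomization to secure normality. Neufeld *et al.* (2026) review the area. The conditioning argument behind these results is not available here. The target is a realized loss, and the direction along which one would condition depends on $\xi$. Moreover, there may be $2^n$ criteria, with differences far from Gaussian. We use instead a change of variables whose preimages are counted by means of a potential function.

Section 2 describes the estimators and the effect of ties. Section 3 constructs the confidence sets and states their properties. Section 4 contains the proofs.

## 2. $C_p$-estimators and their estimated loss

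### 2.1 *Estimating $\xi$*

The collection $\mathcal A$, the parameters $(\xi,\sigma)$ and the degrees of freedom $b$ below may all depend on $n$. We always require $[n]\in\mathcal A$.

**C1.** The estimator $\hat\sigma^2$ is independent of $X$, and $b\hat\sigma^2/\sigma^2$ is chi-squared with $b\ge\beta n$ degrees of freedom, for a fixed $\beta>0$. The value $b=\infty$ is allowed and means $\hat\sigma^2=\sigma^2$.

Put $Y_i=X_i^2/\hat\sigma^2$, $k_A=2|A|-n$ and $c_A=k_A/b$. For $y\in R^n$, write $y(J)=\sum_{i\in J}y_i$ and $C_A(y)=y(A^c)+k_A$. The loss of $X_A$, its estimate, and their difference are

$$L_A=|X_A-\xi|^2,\qquad \hat L_A=\hat\sigma^2C_A(Y),\qquad D_A=L_A-\hat L_A. \tag{2.1}$$

Call $A$ *optimal at* $y$ if it minimizes $C_A(y)$ over $\mathcal A$. The $C_p$ choice $\hat A$ is the set optimal at $Y$, which is almost surely unique. Since

$$C_B(y)-C_A(y)=y(A\setminus B)-y(B\setminus A)+k_B-k_A, \tag{2.2}$$

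optimality is *monotone*: $A$ stays optimal if $y$ is increased on $A$ and decreased off $A$.

Two candidates are *neighbors* if their indicator vectors span an edge of the convex hull of $\{1_A:A\in\mathcal A\}$. Because $C_A(y)$ is affine in $1_A$, a candidate is optimal as soon as no neighbor is better. Let $N(\mathcal A)$ be the number of distinct edge directions $1_A-1_B$.

**C2.** $b\ge2n$ and $\log(1+N(\mathcal A))=o(n^{1/2})$.

The first part of C2 holds when $X$ averages three or more replicates. The second holds if $\log|\mathcal A|=o(n^{1/2})$, but also for much larger collections. Let $\mathcal S_n(m)$ consist of all unions of at most $m$ intervals in $[n]$. For $m\ge n/2$ it contains every subset.

**PROPOSITION 2.1.** *For every $m\ge1$, $N(\mathcal S_n(m))\le(n+1)^4$.*

### 2.2 *The effect of ties*

Let $z_\alpha$ be the standard normal $\alpha$-quantile, and set

$$\hat\tau^2=2n+2k_{\hat A}^2/b+4[Y(\hat A^c)-|\hat A^c|]_+ .\tag{2.3}$$

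For an independent variance estimator, Beran's squared radius is the positive part of

$$\hat L_{\hat A}+\hat\sigma^2\hat\tau z_\alpha .\tag{2.4}$$

*Example.* Let $\sigma=1$ be known, let every $\xi_i=1$, and let $\mathcal A$ consist of the unions of $m$ equal blocks. Within a block, the sums of $(X_i-1)^2-1$ and $X_i^2-2$, divided by $(n/m)^{1/2}$, converge to a centered normal pair $(G_1,G_2)$. The variances are 2 and 6 and the covariance is 2. The block is retained when its second sum is positive.

Thus $n^{-1/2}D_{\hat A}$ converges to $m^{-1/2}$ times a sum of $m$ independent copies of $G_11\{G_2>0\}-G_21\{G_2\le0\}$. This variable has mean $4/(3\pi)^{1/2}>0$, while $\hat\tau^2\le6n$. Hence the limiting coverage probability of (2.4) tends to zero as $m$ increases. Already for $m=1$ and $\alpha>1/2$, it equals
$$\alpha-\tfrac12+P(G_2>0,\ G_1\le2^{1/2}z_\alpha)<(3\alpha-1)/2<\alpha .$$

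## 3. Confidence sets for $\xi$

### 3.1 *A corrected quantile*

For $s\ge0$, define a perturbation of $Y$ by

$$Y_i^{A,s}=\begin{cases}[1-(1+2c_A)s]\,Y_i,& i\in A,\\ [1+(3-2c_A)s]\,Y_i,& i\notin A.\end{cases}\tag{3.1}$$

The *margin* $\hat s$ is the supremum of those $s$ for which $\hat A$ is optimal at $Y^{\hat A,s}$. With $c=c_{\hat A}$,

$$\hat s=\min_{B\ne\hat A}\frac{C_B(Y)-C_{\hat A}(Y)}{[(1+2c)Y(\hat A\setminus B)+(3-2c)Y(B\setminus\hat A)]_+}.\tag{3.2}$$

A zero denominator or an empty minimum gives $\infty$. The margin can be computed by bisection, with one $C_p$ minimization per step. The motivation for (3.2) is that, for fixed and nearly tied sets $A$ and $B$, its denominator estimates $\sigma^{-4}\operatorname{Cov}(D_A,\hat L_B-\hat L_A)$.

Let $\bar\Phi$ be the standard normal upper tail. For $0<g\le\infty$, define $q=q_\alpha(g)$ by

$$\bar\Phi(q)=(1-\alpha)\bar\Phi(q-g).\tag{3.3}$$

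Then $q_\alpha(\infty)=z_\alpha$. The confidence set is

$$\mathcal C_n=\{x\in R^n:|x-X_{\hat A}|^2\le\hat U\},\qquad \hat U=\hat L_{\hat A}+\hat\sigma^2\hat\tau\,q_\alpha(\hat\tau\hat s).\tag{3.4}$$

It involves no randomization or tuning constant. It is empty if $\hat U<0$. Replacing $\hat U$ by its positive part affects coverage only on the event $L_{\hat A}=0$.

### 3.2 *Coverage probability and geometrical loss*

**THEOREM 3.1.** *Suppose that* C1 *holds.*

(a) *For every sequence of collections containing $[n]$,*
$$\liminf_{n\to\infty}\ \inf_{\xi\in R^n,\ \sigma>0}P(\xi\in\mathcal C_n)\ge\alpha .$$

(b) *If* C2 *also holds, then*
$$\lim_{n\to\infty}\ \sup_{\xi\in R^n,\ \sigma>0}|P(\xi\in\mathcal C_n)-\alpha|=0 .$$

Under C2, two values of $\alpha$ therefore give an asymptotically exact two-sided interval for the realized loss.

The next result concerns size. Let $R_A=\sigma^2|A|+|\xi_{A^c}|^2$ be the risk of $X_A$. Following Beran, let $GL_n=n^{-1/2}(L_{\hat A}^{1/2}+[\hat U]_+^{1/2})$ be the geometrical loss.

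**THEOREM 3.2.** *Suppose that* C1 *holds, and that either* C2 *holds or $|\xi|^2=O(n\sigma^2)$. If $r_n\ge n^{1/2}$ and $D_{\hat A}=O_p(\sigma^2r_n)$, then*

$$\hat U-L_{\hat A}=O_p(\sigma^2r_n).\tag{3.5}$$

*One may always take $r_n=[2n\log(2|\mathcal A|)]^{1/2}$. One may take $r_n=n^{1/2}$ if $\mathcal A\subset\mathcal S_n(m)$ for fixed $m$ and $|\xi|^2=O(n\sigma^2)$. If $\log|\mathcal A|=o(n)$, then*

$$GL_n=2\Big[n^{-1}\min_{A\in\mathcal A}R_A\Big]^{1/2}+o_p(\sigma).\tag{3.6}$$

Formula (3.6) extends Beran's limit for geometrical loss from fixed $m$ to $m=o(n)$. The order $n^{1/2}$ in (3.5) cannot be lowered. No uniformly valid ball has radius $o_p(\sigma n^{1/4})$ at $\xi=0$ (Li (1989)), whereas the loss of $C_p$ over the nested sets $\{1,\dots,j\}$, $0\le j\le n$, is $O_p(\sigma^2)$ there.

The correction costs nothing asymptotically in Beran's setting, which is the following.

**C3.** The candidates are the sets $\{i:i/(n+1)\in I\}$. Here $I$ ranges over a fixed class of unions of $m$ intervals that contains $[0,1]$ and is compact in the symmetric difference metric. The variance tends to $\sigma_0^2\in(0,\infty)$. The measures $n^{-1}\sum\xi_i^2\delta_{i/(n+1)}$ converge uniformly on intervals to a finite absolutely continuous measure $\nu$. The limiting risk $\nu(I^c)+\sigma_0^2\operatorname{Leb}(I)$ has a unique minimizer $I_0$.

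**THEOREM 3.3.** *Suppose that* C3 *holds. Let $\hat\sigma^2$ satisfy* C1, *or be any estimator with $\hat\sigma^2/\sigma^2=1+O_p(n^{-1/2})$. In the latter case put $c=0$ in* (3.2). *Then $n^{1/2}\hat s\to\infty$ in probability. In particular, under* C1, *$\hat U$ differs from* (2.4) *by $o_p(n^{1/2})$.*

Some limits should be stated. For the difference-based variance estimator of Rice (1984), which Beran also allowed, we prove only Theorem 3.3. We do not claim uniformly exact coverage when C2 fails, nor optimality of (3.5) when $r_n/n^{1/2}$ is unbounded. Finally, truncated normal bounds can have long right tails (Kivaranovic and Leeb (2021)). One may cap $\hat U$ at $[|X-X_{\hat A}|+\hat\sigma(n^{1/2}+\log n)]^2$ without affecting Theorem 3.1, since this quantity exceeds $L_{\hat A}$ with probability tending to one.

## 4. Proofs

By scale equivariance, take $\sigma=1$. The sequence of signals is arbitrary, so that limits along it are uniform limits. Write $Z=X-\xi$, $S=\hat\sigma^2$ and $\omega=(X,\log S)$, omitting the last coordinate if $b=\infty$. Let $\varphi$ be the standard normal density, and put

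$$W=|Z|^2-n,\qquad H_A=|Z_{A^c}|^2-|A^c|,\qquad M_A=H_A+\langle\xi_{A^c},Z\rangle .$$

Then $M_A=\langle X_{A^c},Z\rangle-|A^c|$, and

$$D_A=W-2M_A-k_A(S-1),\qquad |X_{A^c}|^2-|A^c|=|\xi_{A^c}|^2+2M_A-H_A.\tag{4.1}$$

Let $\mathcal R_K$ be the set of $\omega$ for which

$$|W|\le Kn^{1/2},\qquad |S-1|\le Kn^{-1/2},\qquad \sum_i[Z_i^2-1]_+\le2\varphi(1)n+Kn^{1/2}.$$

Since $E[Z_1^2-1]_+=2\varphi(1)$, Chebyshev's inequality gives $P(\mathcal R_K)\ge1-O(K^{-2})$.

Call $A$ *admissible* if $|\xi_{A^c}|\le3n^{1/2}$. Comparison with $[n]$ gives $Y(\hat A^c)\le2n$. Hence $\hat\tau\asymp n^{1/2}$, and $\hat A$ is admissible on $\mathcal R_K$ for large $n$.

**LEMMA 4.1.** *The function $q=q_\alpha$ decreases smoothly from $\infty$ to $z_\alpha$. Both $|q(g)|/(1+1/g)$ and $|q(g)+gq'(g)|$ are bounded, and $-g^2q'(g)$ is bounded away from zero on bounded sets. The inverse $u=u_\alpha(d)$ increases with $\alpha$. With $\kappa=-\log(1-\alpha)$, it satisfies*

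$$u(d)\ge\kappa/(1+|d|),\qquad e^{ud-u^2/2}[1-u'(d)]=(1-\alpha)^{-1}.\tag{4.2}$$

*On $d\ge z_\alpha+1/K$, we have $u(d)\asymp(1+|d|)^{-1}$ and $|u'(d)|\asymp(1+|d|)^{-2}$.*

PROOF. The hazard $h=\varphi/\bar\Phi$ is strictly increasing and $h(x)\le1+|x|$. As $x\to\infty$, $h(x)=x+O(1/x)$ and $h'(x)=1+O(x^{-2})$. Equation (3.3) says that $\int_{q-g}^qh=\kappa$. Therefore
$$q'=-h(q-g)/[h(q)-h(q-g)].$$
As $g\to0$, these formulas give $q=\kappa/g+O(g)$ and $gq'=-q+O(g)$. As $g\to\infty$, they give $q\to z_\alpha$ and $gq'\to0$. The bounds follow. Differentiating $\bar\Phi(d)=(1-\alpha)\bar\Phi(d-u)$ gives the identity in (4.2). ∎

**LEMMA 4.2.** *Under* C1, *for any collection, $[-D_{\hat A}]_+=O_p(n^{1/2})$ and*
$$(|H_{\hat A}|+|M_{\hat A}|)/(n+D_{\hat A}^2)=o_p(1).$$
*There are constants $\bar C\in[-n,n]$ such that $C_{\hat A}(Y)=\bar C+O_p(n^{1/2})$.*

PROOF. Fix $\Lambda\ge1$ and $v\in\{0,\pm1/\Lambda\}$, and let $v_i=v1\{\xi_i^2\le\Lambda\}$. Consider the laws $N(e^{(1+v_i)\theta}\xi_i,e^{2\theta})$ for $X_i$, with $\theta\ge0$. Put $x=re^{-\theta}$ and $y=e^{v_i\theta}|\xi_i|$. The derivative of $P(|X_i|\le r)$ in $\theta$ is

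$$-[\varphi(x-y)+\varphi(x+y)]\,[x+v_iy\tanh(xy)].$$

This is nonpositive, because $|v_i|y^2\le1$ when $v_i<0$. Thus $|X_i|$ increases stochastically with $\theta$.

By monotonicity, using these laws on $A^c$ cannot increase the probability that $A$ is optimal. Let $\mathrm{LR}_A$ be the corresponding likelihood ratio. Summing over $A$ gives $E\,\mathrm{LR}_{\hat A}\le1$. For $\theta=n^{-1/2}$,

$$\log\mathrm{LR}_A=\theta\sum_{i\notin A}(X_iZ_i-1+v_i\xi_iZ_i)+O\big(\theta^2(|X_{A^c}|^2+|\xi_{A^c}|^2)\big).$$

Markov's inequality now yields

$$M_{\hat A}+\sum_{i\notin\hat A}v_i\xi_iZ_i\le O_p(n^{1/2}).\tag{4.3}$$

The choice $v=0$, together with (4.1), proves the first claim.

The choices $v=\pm1/\Lambda$ bound the absolute value of the sum of $\xi_iZ_i$ over $\{i\notin\hat A:\xi_i^2\le\Lambda\}$ by $\Lambda|M_{\hat A}|+O_p(n^{1/2})$. If $\hat A$ is admissible, at most $9n/\Lambda$ other indices lie in $\hat A^c$. When also $\sum Z_i^4\le4n$, two applications of the Cauchy-Schwarz inequality bound their contribution by $8n\Lambda^{-1/4}$. Thus, with probability tending to one,

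$$|H_{\hat A}|\le(\Lambda+1)|M_{\hat A}|+O_p(n^{1/2})+8n\Lambda^{-1/4}.$$

Since $|M_{\hat A}|\le|D_{\hat A}|+O_p(n^{1/2})$ and $\Lambda$ is arbitrary, the second claim follows.

Finally, $f(X)=\min_A\{|X_{A^c}|^2+k_A\}$ satisfies $|f|\le n$ and, almost everywhere, $|\nabla f|^2\le8n$. The Gaussian Poincaré inequality gives $\operatorname{Var}f\le8n$. Also $|C_{\hat A}(Y)-f|\le2n(|S-1|+|S^{-1}-1|)$. Take $\bar C=Ef$. ∎

The idea for Theorem 3.1 is to map the event of noncoverage into the sample space so that probabilities are multiplied by about $(1-\alpha)^{-1}$. Part (a) follows if each point has at most one preimage. Part (b) follows if, with a slight change of the map, most points have at least one.

Until the end of the proof of that theorem, $K$ is fixed, $n$ is large and $0<s\le Kn^{-1/2}$. The $O$- and $o$-terms are nonrandom bounds. They may depend on $K,\alpha,\beta$ and the sequence $\epsilon$ below, but not on $\xi$ or the sets involved. The symbol $K'$ denotes a larger constant determined by $K$. The constants $a_0,a_1$ depend only on $\alpha$ and $\beta$.

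Let $\delta=n^{-1/3}$. Let $\epsilon=\epsilon_n\to0$ be of either sign, with $|\epsilon|\ge n^{-1/4}$. Put $t=(1-\epsilon)s$ and $\lambda=(2-\epsilon)s$. Define the invertible map $T_{A,s}\omega=\omega'=(\xi+Z',\log S')$ by

$$Z'=e^{-t}(X_A+e^\lambda X_{A^c}-\xi),\qquad S'=e^{2c_As}S.\tag{4.4}$$

If $A$ is admissible and one of $\omega,\omega'$ lies in $\mathcal R_K$, then $|Z-Z'|=O(1)$, and so the other lies in $\mathcal R_{K'}$.

For fixed $\omega'\in\mathcal R_K$, let $\omega_A(s)=T_{A,s}^{-1}\omega'$, and let $D_A(s)$ be the value of $D_A$ at $\omega_A(s)$. A dot denotes differentiation in $s$. Define

$$\bar\tau_A^2=2n+2k_A^2/b+4[\bar C-|A|]_+,\qquad F_A(s)=D_A(s)-\bar\tau_Aq(\bar\tau_As).$$

Note that $\hat\tau^2$ equals $\bar\tau_{\hat A}^2$ with $C_{\hat A}(Y)$ in place of $\bar C$. By Lemma 4.1,

$$|\bar\tau_Aq(\bar\tau_As)-\bar\tau_Bq(\bar\tau_Bs)|\le a_1n^{-1/2}|k_B-k_A|.\tag{4.5}$$

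The vector $\tilde X=\xi+e^tZ'$ does not depend on $A$. Put $V_i(s)=\tilde X_i^2/(e^tS')$. For a pair of candidates $A,B$, put

$$G=e^tS'[C_B(V(s))-C_A(V(s))],\qquad \ell=\sum_{i\in A\triangle B}\tilde X_i^2 .$$

By (2.2),

$$|k_B-k_A|\le2(\ell+|G|).\tag{4.6}$$

If $Y$ is computed at $\omega_A(s)$, then $V_i=Y_ie^{-(1+2c_A-\epsilon)s}$ on $A$, and $V_i=Y_ie^{(3-2c_A-\epsilon)s}$ off $A$. Since $\delta+s=o(|\epsilon|)$, it follows that for $s'=(1\pm\delta)s$,

$$e^tS'[C_B(Y^{A,s'})-C_A(Y^{A,s'})]=G-\epsilon s\ell(1+o(1)).\tag{4.7}$$

**LEMMA 4.3.** *Let $B$ be admissible, and put $\tau_B^2=2n+2k_B^2/b+4(|X_{B^c}|^2-|B^c|)$.*

(i) *At $\omega_B(s)$, we have $\dot D_B=\tau_B^2-2H_B-2M_B+o(n)$ and $|\dot D_B|\le a_0n$.*

(ii) *For some $a=a(K)>0$, we have $\dot F_B\ge as^{-2}$ wherever $|F_B|\le n^{3/4}$. In particular, $F_B$ has at most one zero, where it changes from negative to positive.*

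(iii) *For each $K_0$ there is $K^*(K_0)$, not depending on $K$, with the following property. If $K\ge K^*$ and $D_B(0)\ge-K_0n^{1/2}$, then $F_B$ has a zero in $(0,K^*n^{-1/2}]$.*

PROOF. Along $\omega_B(s)$, we have $\dot S=-2c_BS$ and $\dot X=Z-2X_{B^c}$, the latter up to a vector of norm $o(n^{1/2})$. Hence

$$\dot D_B=2|Z_B|^2+4|X_{B^c}|^2-2\langle X_{B^c},Z\rangle+2k_B^2/b+o(n),$$

which gives (i).

Insert the inequality $4|X_{B^c}|^2\ge4\langle X_{B^c},Z\rangle-|Z_{B^c}|^2$ to obtain $\dot D_B\ge n-2H_B+2M_B-o(n)$. Now $H_B\le2\varphi(1)n+o(n)$ and $1-4\varphi(1)>0.03$. By (4.1),

$$\dot D_B\ge n/50\quad\text{wherever }|D_B|\le2n^{3/4}.\tag{4.8}$$

Lemma 4.1 gives $-\bar\tau_B^2q'(\bar\tau_Bs)\ge2as^{-2}$. If $a_0ns^2\le a$, this and (i) prove (ii). Otherwise $\bar\tau_Bq(\bar\tau_Bs)=O(n^{1/2})$, so (4.8) applies and again proves (ii).

Under the hypothesis of (iii), (4.8) gives $D_B(s)\ge\min\{n^{3/4},\,ns/50-K_0n^{1/2}\}$. For $s\ge n^{-1/2}$, we have $\bar\tau_Bq(\bar\tau_Bs)\le\bar\tau_B|q(1)|$. Thus $F_B(K^*n^{-1/2})>0$ for a suitable $K^*$, while $F_B(0+)=-\infty$. ∎

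**LEMMA 4.4.** *There are functions $\Pi_B(s)$, $B\in\mathcal A$, and a function $\mu(s)=1+o(1)$ such that $\dot\Pi_B=-(1-\epsilon)\mu F_B$ and, for all $A,B\in\mathcal A$,*

$$\Pi_B(s)-\Pi_A(s)=\mu G+O(sn^{-1/2}|k_B-k_A|).\tag{4.9}$$

PROOF. Let $p_B=|\tilde X_{B^c}|^2$. Direct substitution shows that

$$D_B(s)=e^{2t}|Z'|^2+(1-e^{-2\lambda})p_B-dp_B/dt-k_Be^{-2c_Bs}S'.$$

Also $G=p_B-p_A+e^tS'(k_B-k_A)$. The function $k\mapsto ke^{-2ks/b}$ has derivative $1+O(s)$ on $[-n,n]$. With (4.5), this gives

$$F_B-F_A=(1-e^{-2\lambda})G-dG/dt+O(n^{-1/2}|k_B-k_A|).\tag{4.10}$$

Let $\mu$ solve $d\mu/dt=-(1-e^{-2\lambda})\mu$ with $\mu(0)=1$. Choose the constants of integration so that $\Pi_B-\Pi_{[n]}$ tends to $S'[C_B(V(0))-n]$ as $s\downarrow0$. Multiplying (4.10) by $\mu$ and integrating gives (4.9). ∎

Since $\Pi_B(0+)=-\infty$, the maximum $\Pi_B^*$ of $\Pi_B$ on $(0,Kn^{-1/2}]$ is attained. For admissible $B$, it is attained at the zero of $F_B$ if there is one, and otherwise at the right endpoint.

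Where $d=D_A/\bar\tau_A$ exceeds $z_\alpha$, define

$$s_A(\omega)=u(d)/\bar\tau_A,\qquad \Theta_A\omega=T_{A,s_A(\omega)}\omega .$$

Then $\Theta_A\omega=\omega'$ exactly when $\omega=\omega_A(s)$ for a zero $s$ of $F_A$.

Let $E_A^\pm$ consist of those $\omega\in\mathcal R_K$ for which $d\ge z_\alpha+1/K$ and $A$ is optimal at both $Y$ and $Y^{A,(1\pm\delta)s_A}$. Remove from $E_A^-$ the null set where some $X_i=0$. On these sets $A$ is admissible and $s_A\le K'n^{-1/2}$. Put $E^\pm=\bigcup_AE_A^\pm$. Let $\mathcal N^\pm(\omega')$ count the pairs $(A,\omega)$ with $\omega\in E_A^\pm$ and $\Theta_A\omega=\omega'$.

**LEMMA 4.5.** *If $\omega'$ has the distribution of the data, then $E\mathcal N^\pm=(1-\alpha)^{-1}P(E^\pm)+o(1)$.*

PROOF. Let $p$ be the density of $\omega$. The area formula, that is, change of variables with multiplicities, gives

$$E\mathcal N^\pm=\sum_AE[r_A1_{E_A^\pm}],\qquad r_A=p(\Theta_A\omega)\,|\det\nabla\Theta_A|/p(\omega).$$

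The matrix $\nabla\Theta_A$ is a rank-one perturbation of $\nabla T_{A,s}$, evaluated at $s=s_A$. Therefore

$$r_A=J_A\,|1-u'(d)\dot D_A/\bar\tau_A^2|,$$

where $J_A$ is the same ratio for the map $T_{A,s}$ with $s$ held fixed. Explicitly,

$$\log J_A=\tfrac12(|Z|^2-|Z'|^2)-nt+\lambda|A^c|+bc_As-\tfrac12bS(e^{2c_As}-1),$$

the last two terms being absent when $b=\infty$. Here

$$|Z'|^2=e^{-2t}\big[|Z|^2+2(e^\lambda-1)(|A^c|+M_A)+(e^\lambda-1)^2|X_{A^c}|^2\big].$$

By Lemma 4.1, both $s^2$ and $|u'(d)|/\bar\tau_A^2$ are of order $(n+D_A^2)^{-1}$. In particular $s(|W|+|M_A|)=O(1)$. A second-order expansion and (4.1) now give

$$\log J_A=sD_A-\tfrac12s^2\tau_A^2+o(1).$$

Put $\eta_A=(|H_A|+|M_A|+|C_A(Y)-\bar C|)/(n+D_A^2)$, which is bounded on $E_A^\pm$. The second identity in (4.1) shows that

$$\tau_A^2-\bar\tau_A^2=O(|H_A|+|M_A|+|C_A(Y)-\bar C|)+o(n).$$

Combining this with Lemma 4.3(i) and (4.2),

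$$r_A=e^{ud-u^2/2}[1-u'(d)]+O(\eta_A)+o(1)=(1-\alpha)^{-1}+O(\eta_A)+o(1).$$

The sets $E_A^\pm$ overlap only in null sets, and $\eta_{\hat A}=o_p(1)$ by Lemma 4.2. Bounded convergence completes the proof. ∎

PROOF OF THEOREM 3.1(a). Take $\epsilon=n^{-1/4}$, and apply Lemmas 4.3 and 4.4 with $K'$ in place of $K$. Suppose that $\omega\in E_A^-$ and $\Theta_A\omega=\omega'$. Then $s=s_A(\omega)$ is the only zero of $F_A$, and it maximizes $\Pi_A$.

For every $B\ne A$, (4.7) gives $G\ge\epsilon s\ell/2>0$. Since $\epsilon n^{1/2}\to\infty$, (4.6) and (4.9) imply

$$\Pi_A^*=\Pi_A(s)<\Pi_B(s)\le\Pi_B^* .$$

Thus $\omega'$ determines $A$, and then $s$ and $\omega$. Hence $\mathcal N^-\le1$. Lemma 4.5 gives $P(E^-)\le1-\alpha+o(1)$, for every $\alpha$ and $K$.

Put $\hat d=D_{\hat A}/(S\hat\tau)$. By (3.4),

$$\xi\notin\mathcal C_n\iff \hat d>z_\alpha\ \text{ and }\ \hat s>u_\alpha(\hat d)/\hat\tau .\tag{4.11}$$

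On $\mathcal R_K$, outside an event of vanishing probability, both $S$ and $\hat\tau/\bar\tau_{\hat A}$ equal $1+O(n^{-2/5})$. By Lemma 4.1, it follows that

$$u(\hat d)/\hat\tau=s_{\hat A}(1+o(\delta))\tag{4.12}$$

whenever $\hat d$ is bounded away from the lower end of the domain of $u$.

Choose $\alpha'<\alpha$, and then $K$ so large that $z_{\alpha'}+2/K<z_\alpha$. Since $u_{\alpha'}\le u_\alpha$, noncoverage on $\mathcal R_K$ implies the event $E^-$ formed with level $\alpha'$, apart from the exceptional event. Therefore

$$\limsup P(\xi\notin\mathcal C_n)\le1-\alpha'+O(K^{-2}).$$

Let $K\to\infty$ and $\alpha'\uparrow\alpha$. ∎

PROOF OF THEOREM 3.1(b). Put $\gamma=\log(n+N(\mathcal A))$ and $\epsilon=-\gamma^{1/2}n^{-1/4}$. By C2, $\epsilon\to0$ and $\gamma n^{-1/2}=o(|\epsilon|)$.

Let $A_0$ be the $C_p$ choice at $\omega'$. Let $\mathcal G$ be the set of $\omega'\in\mathcal R_{K_0}$ with the following two properties. First, $D_{A_0}(0)\ge-K_0n^{1/2}$. Second, for every edge direction $e$, with support $J$ and weight $w=\sum_J(1+\xi_i^2)$, and for both $f=e$ and $f=1_J$,

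$$\Big|\sum f_i(Z_i'^2-1)\Big|+\Big|\sum f_i\xi_iZ_i'\Big|\le a_2[(\gamma w)^{1/2}+\gamma].\tag{4.13}$$

For a suitable absolute constant $a_2$, chi-squared and normal tail bounds and a union bound show that (4.13) holds with probability tending to one. By Lemma 4.2, $\liminf P(\mathcal G)\to1$ as $K_0\to\infty$.

Put $K_1=K^*(K_0)$ and $K_2=K_0+2a_0K_1+2a_1$. Take $K$ larger than $K_0$, $K_1$ and $K^*(K_2)$. Fix $\omega'\in\mathcal G$, and let $A$ minimize $\Pi_A^*$ over $\mathcal A$. We show that $A$ supplies a preimage of $\omega'$.

*Step 1: $A$ is admissible.* Any $B$ with $C_B(V(s))\le n+o(n)$ for some $s$ is admissible, because then $|\xi_{B^c}|\le(2^{1/2}+1+o(1))n^{1/2}$. At the maximizer $s_1$ of $\Pi_{[n]}$, we have $\Pi_A(s_1)\le\Pi_{[n]}(s_1)$. By (4.9), $C_A(V(s_1))\le n+O(1)$. Hence $A$ is admissible. It follows that $C_A(V(s))\le n+O(n^{1/2})$ for all $s\le Kn^{-1/2}$.

*Step 2: $F_A$ has a zero.* By Lemma 4.3, $\Pi_{A_0}$ is maximized at some $s_0\le K_1n^{-1/2}$. The limit of $\Pi_A-\Pi_{A_0}$ at $0+$ is nonnegative, by (4.9) and the optimality of $A_0$.

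If $F_A<F_{A_0}$ throughout $(0,s_0]$, then $\Pi_A(s_0)>\Pi_{A_0}^*$, contrary to the choice of $A$. So $F_A\ge F_{A_0}$ somewhere in that interval. By (4.5) and Lemma 4.3(i), $D_A(0)\ge-K_2n^{1/2}$. Lemma 4.3(iii) gives a zero of $F_A$. From now on, $s$ denotes this zero.

*Step 3: no neighbor is much better at $V(s)$.* Let $B$ be a neighbor of $A$ with $G<0$. By Step 1, $B$ is admissible. Thus the edge direction $e=1_A-1_B$ has weight $w\le19n$. Put $\Delta=F_B(s)=F_B(s)-F_A(s)$. We claim that

$$\Delta^2=O(\gamma(\ell+|G|)).\tag{4.14}$$

By (4.10),

$$\Delta=-2e^t\sum e_i(\tilde X_iZ_i'-S')+O\big(n^{-1/2}(|G|+|k_B-k_A|)\big).$$

By (4.13), each of $|Z_J'|^2$, $\ell$, $|G|$ and $|k_B-k_A|$ is $O(w+\gamma)$. There are two cases.

If $w$ exceeds a sufficiently large constant multiple of $\gamma$, then (4.13) gives $\ell\ge w/2$. It also gives $\Delta=O((\gamma w)^{1/2}+wn^{-1/2})=O((\gamma w)^{1/2})$. This proves (4.14) in the first case.

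Otherwise $w=O(\gamma)$. The Cauchy-Schwarz inequality then gives $\Delta=O((\gamma\ell)^{1/2}+|G|+|k_B-k_A|)$. The sum of the last two terms is $O(\gamma)$, and by (4.6) it is also $O(\ell+|G|)$. This proves (4.14) in the second case.

In particular $|\Delta|=o(n^{3/4})$. Let $s^*$ maximize $\Pi_B$. By Lemma 4.3(ii), $|F_B|\le|\Delta|$ between $s$ and $s^*$, and $a|1/s-1/s^*|\le|\Delta|$. Hence $|s^*-s|=O(|\Delta|sn^{-1/2})$, and

$$\Pi_A(s)=\Pi_A^*\le\Pi_B^*\le\Pi_B(s)+O(\Delta^2sn^{-1/2}).$$

Combining this with (4.6), (4.9) and (4.14) gives $|G|=O(\gamma sn^{-1/2}(\ell+|G|))$. Consequently, every neighbor of $A$ satisfies $G\ge-o(|\epsilon|)s\ell$.

*Step 4: the preimage.* Let $\omega=\omega_A(s)$. Since $\epsilon<0$, Step 3 and (4.7) show that no neighbor is better than $A$ at $Y^{A,(1+\delta)s}$. So $A$ is optimal there.

Because $b\ge2n$, both $1+2c_A$ and $3-2c_A$ are nonnegative. By monotonicity, $A$ is also optimal at $Y$. Moreover $\omega\in\mathcal R_{K'}$ and $D_A/\bar\tau_A=q(\bar\tau_As)\ge z_\alpha+1/K'$. Thus $\omega$ lies in the set $E_A^+$ formed with $K'$, and $\mathcal N^+(\omega')\ge1$.

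Lemma 4.5 now gives $P(E^+)\ge(1-\alpha)P(\mathcal G)-o(1)$. By (4.11) and (4.12), $E^+$ implies noncoverage outside an event of vanishing probability. Letting $K_0\to\infty$ and using part (a) completes the proof. ∎

PROOF OF THEOREM 3.2. By Lemma 4.1,
$$|\hat U-L_{\hat A}|\le|D_{\hat A}|+O(S(\hat\tau+1/\hat s)).$$
It therefore suffices for (3.5) to show that $1/\hat s=O_p(r_n)$.

Under C2, apply Theorem 3.1(b) with a small level $\alpha_0$. By (4.2) and (4.11), with probability at least $1-\alpha_0-o(1)$,
$$1/\hat s\le(\hat\tau+|D_{\hat A}|/S)/|\log(1-\alpha_0)|.$$
This suffices.

Suppose instead that $|\xi|^2=O(n)$. Let $\Omega_\theta$ be the event that $\hat A$ stays optimal when $Y$ is multiplied by $e^{-2\theta}$ on $\hat A$ and by $e^{2\theta}$ off it. For small $\theta>0$, monotonicity shows that $1/\hat s=O(1/\theta)$ on $\Omega_\theta$.

Up to a null set, $\Omega_\theta\cap\{\hat A=A\}$ is the image of $\{\hat A=A\}$ under multiplication of $X_A$ by $e^\theta$ and of $X_{A^c}$ by $e^{-\theta}$. Changing variables and summing over $A$ gives

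$$P(\Omega_\theta)=E\exp\Big\{-\theta\Sigma-\tfrac12\theta^2(\langle X,Z\rangle+|X|^2)+O\big(\theta^3(|X|^2+|Z|^2)\big)\Big\},\tag{4.15}$$

where $\Sigma=W+\langle\xi,Z\rangle-2M_{\hat A}=D_{\hat A}+O_p(n^{1/2})$. For $\theta=\theta_0/r_n$ with $\theta_0$ small, the exponent is $\theta_0O_p(1)$. Hence $\liminf P(\Omega_\theta)\to1$ as $\theta_0\downarrow0$, which proves (3.5).

Since $\log|\mathcal A|\le n$, tail bounds and a union bound show that the maximum of $|H_A|+|M_A|$ over admissible $A$ is $O_p([n\log(2|\mathcal A|)]^{1/2})$. With (4.1), this justifies the first choice of $r_n$.

If $A\in\mathcal S_n(m)$, then $M_A$ is a signed sum of at most $2m+1$ partial sums of the variables $X_iZ_i-1$. These are independent and centered, with total variance $2n+|\xi|^2$. Kolmogorov's inequality justifies the second choice.

Finally, let $\log|\mathcal A|=o(n)$. Then $D_A$ and $L_A-R_A=W-H_A$ are $o_p(n)$, uniformly over admissible sets. A minimizer of $R_A$ is admissible, since $R_{[n]}=n$. Hence $L_{\hat A}=\min R_A+o_p(n)$, and (3.6) follows from (3.5). ∎

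PROOF OF THEOREM 3.3. First let the variance be known. We use two results of Beran (1996), valid under C3. By his Theorem 2.1, the selected union of intervals converges in probability to $I_0$ in the symmetric difference metric. By his Lemma 4.1, the processes $n^{-1/2}\sum(Z_i^2-1)$ and $n^{-1/2}\sum\xi_iZ_i$, with sums over $i/(n+1)\in I$, converge weakly to independent centered Gaussian processes with continuous paths. Their variances, after rescaling to $\sigma=1$, are $2\operatorname{Leb}(I)$ and $\nu(I)/\sigma_0^2$.

Thus $n^{-1/2}\Sigma\Rightarrow N(0,v)$, where $v=2+\nu([0,1])/\sigma_0^2$. Also $n^{-1}(\langle X,Z\rangle+|X|^2)\to v$ in probability. For $\theta=Kn^{-1/2}$, the integrand in (4.15) therefore converges in distribution to a lognormal variable with mean one. Fatou's lemma gives $P(\Omega_\theta)\to1$ for every $K$.

On $\Omega_\theta\cap\{|\log S|\le\theta\}$, monotonicity shows that using $S$ in place of the known variance leaves the selected set unchanged. It also shows that $\Omega_{\theta/2}$ holds for the new criterion. Since $\log S=O_p(n^{-1/2})$ and $K$ is arbitrary, $n^{1/2}\hat s\to\infty$ in probability. Under C1, it follows that $q(\hat\tau\hat s)\to z_\alpha$, which gives the last assertion. ∎

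PROOF OF PROPOSITION 2.1. Extend indicators by zero to the sites $0$ and $n+1$. Let $\partial A$ be the number of adjacent pairs of sites at which $1_A$ changes. Then $A\in\mathcal S_n(m)$ if and only if $\partial A\le2m$.

Given distinct $A,B\in\mathcal S_n(m)$, split $A\triangle B$ into the maximal intervals $I_1,\dots,I_p$ on which $1_B-1_A$ is constant. For $R\subset[p]$, let $A_R$ be obtained from $A$ by switching the intervals indexed by $R$.

Assign a charge $\pm1$ to each end of each interval, as follows. At an end that touches no other interval, the charge is the change in $\partial A$ caused there by switching. Where two intervals touch, give $+1$ to the left one and $-1$ to the right one. At such a place, switching exactly one of the two removes a change, and switching both preserves it. If $2\chi_r$ is the total charge of $I_r$, then $\chi_r\in\{-1,0,1\}$ and

$$\partial A_R\le\partial A+2\sum_{r\in R}\chi_r,$$

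with equality for $R=[p]$.

Suppose $p\ge3$. Then some nonempty proper $R$ has $\sum_R\chi_r$ between $0$ and $\sum_{[p]}\chi_r$. Take a single index with $\chi_r=0$, or else a pair with opposite signs, or else any single index. The complement of $R$ has the same property. Hence both $A_R$ and $A_{R^c}$ lie in $\mathcal S_n(m)$. Since
$$1_{A_R}+1_{A_{R^c}}=1_A+1_B$$
and $A_R\notin\{A,B\}$, the sets $A$ and $B$ are not neighbors.

Every edge direction is therefore determined by at most two signed intervals. There are at most $[n(n+1)+1]^2\le(n+1)^4$ such choices. ∎
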